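\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ee}{\mathrm e}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\Sync}{\mathrm{Sync}}

\title{Amortized Variational Inference Beyond Hierarchical Models:\\ Exactly When?}
\author{Claude}
\date{Autonomous unpublished manuscript}

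\begin{document}
\maketitle

\begin{abstract}
Factorized variational inference (F-VI) stores variational parameters for each of $N$ latent variables. Amortized variational inference (A-VI) computes them from a few observations, using a small trained function. We determine the dependence structures on which A-VI can match F-VI up to an arbitrarily small error per latent variable. For bounded interactions of any fixed order, sparse or dense, there is a dichotomy. If the graph of \emph{strong} interactions is hyperfinite, then $O(1)$ inputs per latent variable and $o(N)$ trained bits suffice for every model and every data set. If it is not, then some model on the same structure forces any inference function with $O(1)$ inputs to use $\Omega(N)$ bits, the order of F-VI itself, even on data simulated from that model. Hidden Markov models and dense hierarchical models, the standard examples in which the amortization gap cannot be closed exactly, fall on the positive side, with a number of bits independent of $N$. For pairwise models, the number of bits is governed by the squared Frobenius norm of the weak interactions, and we show that this bound is optimal.
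\end{abstract}

\section{INTRODUCTION}

Consider a Bayesian model with latent variables $\z=z_{1:N}$ and observations $\x=x_{1:N}$. Factorized variational inference (F-VI) replaces the posterior $p(\z\mid\x)$ by the product $\prod_n q(z_n;\nu_n)$ closest to it in Kullback--Leibler (KL) divergence. The number of parameters to be fitted grows linearly with $N$.

Amortized variational inference (A-VI) aims to avoid this cost. It sets $\nu_n=f_\phi(x_n)$, or lets $f_\phi$ read a few more observations, and fits only $\phi$ \citep{KW14}. The resulting increase in KL divergence is the \emph{amortization gap} \citep{CLD18}.

\citet{MB24} asked when A-VI can stand in for F-VI as a general inference method. They showed that a function of $x_n$ closes the gap for all models on a graph precisely when the graph is that of a simple hierarchical model. They also argued that extra inputs do not close the gap for hidden Markov models, dense hierarchical models or Gaussian processes. In their experiments the size of the inference function did not have to grow with $N$, and they left open how large it needs to be.

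Their criterion concerns a gap of exactly zero. It does not distinguish a model that loses a thousandth of a nat per observation from one on which amortization fails outright, and it places no limit on the size of $\phi$. We ask: on which dependence structures can an inference function with a bounded number of inputs, and $o(N)$ trained bits, bring the gap below $\varepsilon N$ for every $\varepsilon>0$?

Call two latent variables \emph{strongly coupled} if their interaction does not vanish as $N$ grows. We prove that all models on a structure can be amortized if and only if the graph of strong couplings is \emph{hyperfinite}, meaning that it falls into pieces of bounded size once a small fraction of its vertices is deleted. The weak couplings may form any pattern and may carry all of the dependence.

The proof also explains why amortization works. An inference function can store a few global variables, it can read a small block of strongly coupled neighbors, and it can store a compressed summary of the weak couplings. Our converse shows that this list is complete. On a structure where these three devices are not enough, no choice of inputs or architecture succeeds for all models.

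\paragraph{Plan.} Section~\ref{sec:prelim} defines the models and the inference functions. Section~\ref{sec:main} states the dichotomy and a bound for finite $N$, and applies them to examples. Section~\ref{sec:size} shows that our parameter count is optimal and determines how the gap depends on the receptive field. All proofs are in Appendix~\ref{app}.

\paragraph{Related work.} The closest result is the exact criterion of \citet{MB24}. Other analyses treat particular models, such as hierarchical models \citep{AD21}, sequential models \citep{B21} and neural processes \citep{Y26}.

Cutting a sparse graph into small pieces is a classical route to approximate optimization and inference \citep{LT80,JS07}. It also underlies results on local algorithms and graph networks \citep{HLS14,LW26}. Dense problems are handled by sampling and by updating the variables in groups \citep{AKK99,GGR98,FLP16}. Gradients of low complexity and small Frobenius norms are known to make the mean-field approximation itself accurate \citep{CD16,BM17}. Our upper bound builds on all of these ideas. \citet{RWZ21} unify the sparse and dense cases in a sufficient condition for polynomial-time approximation, which is a different resource from ours.

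For lower bounds, \citet{EM21} contrast amenable graphs with random regular graphs for local estimation in synchronization problems. \citet{HRT26} show that agents who communicate locally, with no global device, can coordinate only on amenable networks, and \citet{PK26} sharpen their bound. Lemma~\ref{lem:labels} below is due to these last two papers, and it is a key tool for us. An inference function is more powerful than their agents: it can read observations anywhere, and its parameters are fitted to the whole data set, as in the common-bits model of \citet{V92}. Our lower bound must withstand both of these powers, and our upper bound depends on the second.

\section{PRELIMINARIES}\label{sec:prelim}

Each \emph{site} $n\in V=\{1,\dots,N\}$ has a latent variable $z_n$, an observation $x_n\in\mathcal X_n$, and a variational parameter $\nu_n\in\mathcal U_n$. We assume $\mathcal X_n,\mathcal U_n\subset[-1,1]^d$ and write $y_n=(\nu_n,x_n)$. A global parameter $\theta$ is one of the sites, with a constant observation. Minimizing the KL divergence is the same as maximizing the evidence lower bound (ELBO), which we denote by $\cL(\nu;\x)$.

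\begin{definition}
An interaction structure of order $r$ is a family of weights $J_e\ge0$, indexed by the sets $e\subset V$ with $2\le|e|\le r$, such that $\sum_eJ_e\le N$. A model is supported on $J$, with strength $\beta$, if
\begin{equation}\label{eq:elbo}
\cL(\nu;\x)=c(\x)+\sum_n\ell_n(y_n)+\sum_eJ_e\,\Psi_e(y_e),
\end{equation}
where each $\ell_n(\cdot,x_n)$ is real-valued and bounded above, and each $\Psi_e:[-1,1]^{2d|e|}\to[-\beta,\beta]$ is $\beta$-Lipschitz in the supremum norm.
\end{definition}

This covers factor graphs over finite alphabets with bounded log-potentials. It also covers continuous models whose expected log-potentials are smooth, provided the data and variational parameters lie in bounded sets. Any total weight of order $N$ can be absorbed into $\beta$. No convexity or mixing condition is imposed.

\begin{definition}
A class $\cF$ of inference functions has $k$ inputs and $s$ bits if it consists of maps $f_\phi=(f_{\phi,n})_{n\in V}$, for at most $2^s$ values of $\phi$, and each $f_{\phi,n}(\x)\in\mathcal U_n$ is computed by reading at most $k$ observations. Which observation is read next may depend on $n$, on $\phi$ and on the values already read. The amortization gap is
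\[
\Delta(\cF,\x)=\sup_\nu\cL(\nu;\x)-\max_\phi\cL(f_\phi(\x);\x).
\]
\end{definition}

The class may depend on the model but not on the data, whereas $\phi$ is fitted to the data. A network with $P$ trained floating-point weights has $s=O(P)$. We allow the function to know the site $n$. This strengthens the lower bounds, and Remark~\ref{rem:share} shows that in the main examples a bounded positional label is all that is used.

We consider sequences of structures $J_N$ and of models on them, with $N\to\infty$ and $r,d,\beta$ fixed.

\begin{definition}
A sequence of models is amortizable if, for every $\varepsilon>0$, there are an integer $k$ and classes $\cF_N$ with $k$ inputs and $o(N)$ bits such that $\sup_\x\Delta(\cF_N,\x)\le\varepsilon N$ for all large $N$.
\end{definition}

The \emph{load} of a site is $A_u=\sum_{e\ni u}J_e$. The \emph{coupling} of two sites is $A_{uv}=\sum_{e\ni u,v}J_e$. For $\delta>0$, the \emph{strong graph} $G_N(\delta)$ joins $u$ and $v$ whenever $A_{uv}\ge\delta$.

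\begin{definition}
Graphs $G_N$ on $N$ vertices form a hyperfinite sequence if, for every $\eta>0$, there is a $K$ such that each $G_N$ has a set of at most $\eta N$ vertices whose deletion leaves components of at most $K$ vertices.
\end{definition}

We delete vertices because degrees may be unbounded. For bounded degrees this is equivalent to the usual definition by edges.

Finally, $(J_N)$ is \emph{regular} if the measures
\begin{equation}\label{eq:regular}
\mu_N=\frac1N\sum_{u<v}A_{uv}\,\mathrm{Dirac}(A_{uv}),\qquad
\mu'_N=\frac1N\sum_uA_u\,\mathrm{Dirac}(A_u)
\end{equation}
converge weakly on $[0,\infty]$. Their masses are bounded and $[0,\infty]$ is compact, so every sequence has a regular subsequence.

\section{EXISTENCE OF A SMALL INFERENCE FUNCTION}\label{sec:main}

Our main result shows that the strong graphs decide whether a structure can be amortized.

\begin{theorem}\label{thm:main}
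Consider a sequence of interaction structures $(J_N)$ of order $r$.
\begin{enumerate}
\item Suppose $(J_N)$ is regular and $(G_N(\delta))$ is hyperfinite for every $\delta>0$. Then every sequence of models supported on $(J_N)$ is amortizable.
\item Suppose $(G_N(\delta))$ is not hyperfinite for some $\delta>0$. Then, along a subsequence, $(J_N)$ supports models with binary latent variables and the following property. For every $k$ there is an $\eta>0$ such that, for large $N$, every class $\cF$ with $k$ inputs and $\eta N$ bits satisfies
\[
\PP_{\x\sim p}\big(\Delta(\cF,\x)\ge N\big)\ge1-2\ee^{-\eta N}.
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendices~\ref{app:one} and~\ref{app:two}. \end{proof}

\begin{remark}
The models in item 2 do not depend on $k$. With binary latent variables, F-VI attains a KL divergence of at most $N\log2$, by placing a point mass at the posterior mode. The amortization gap in item 2 therefore exceeds the entire error of F-VI.
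\end{remark}

For standard A-VI, in which site $n$ reads only $x_n$, we obtain an approximate counterpart to the theorem of \citet{MB24}. The strong couplings must be those of a simple hierarchical model with $o(N)$ global variables, and the weak couplings are unrestricted.

\begin{corollary}\label{cor:standard}
Let $(J_N)$ be regular. Every sequence of models on $(J_N)$ is amortizable, with each site reading only its own observation, if and only if $G_N(\delta)$ has a vertex cover of size $o(N)$ for every $\delta>0$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:standard}. \end{proof}

Item 1 rests on a bound that holds for each $N$ and needs no regularity. For a set $R$ of interactions, write $J(R)=\sum_{e\in R}J_e$ and $A^R(T)=\sum_{e\supset T,\,e\notin R}J_e$.

\begin{definition}
A $(k,\lambda)$-decomposition of $J$ consists of a set $H\subset V$ of global sites, a partition of $V\setminus H$ into blocks of at most $k$ sites, and a set $R$ of discarded interactions. Writing $B(u)$ for the block of $u$, we require that
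\begin{equation}\label{eq:Q}
Q_t:=\sum_{u\notin H}\ \sum_{\substack{T\subset V\setminus(H\cup B(u))\\|T|=t}}A^R(T\cup\{u\})^2\le\lambda^tN,\qquad t=1,\dots,r-1.
\end{equation}
\end{definition}

When $r=2$, the smallest admissible $\lambda N$ is the squared Frobenius norm of the couplings that remain between distinct blocks.

\begin{theorem}\label{thm:upper}
Suppose $J$ has a $(k,\lambda)$-decomposition, and let $\varepsilon>0$. For every objective of the form \eqref{eq:elbo} there is a class $\cF$ with $k$ inputs and at most $C(1+|H|+\lambda N)$ bits such that
\[
\Delta(\cF,\x)\le\varepsilon N+2\beta J(R)\qquad\text{for all }\x.
\]
The constant $C$ depends only on $r,d,\beta,k,\varepsilon$. Each global site reads its own observation, and each other site reads the observations in its block.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

Taking $H=V$ shows that $O(N)$ bits always suffice. Thus, in item 2 of Theorem~\ref{thm:main}, amortization saves at most a constant factor.

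We now outline the two arguments. A coordinate ascent update of a block depends on the data in the block and on the \emph{field} exerted by the other sites. A random sample of $O(\lambda N)$ sites determines all the fields approximately, so a short list of fields serves for all data sets. It is not enough to store the field at the F-VI optimum, since the blocks might all respond to a small error at once and so change the field. We instead perform one sweep of coordinate ascent from the optimum, in a bounded number of rounds, and store one entry of the list per round. The sweep loses little ELBO, and afterwards each block is a function of its own data and of the stored entries.

For the converse we extract a non-hyperfinite subgraph of bounded degree and place on it the model described next.

\subsection{EXAMPLE: SYNCHRONIZATION}

Let $G$ be a graph on $V$ with degrees at most $D$, and let $b>0$. In the model $\Sync(G,b)$, the $z_n$ are independent uniform signs. Each edge $uv$ with $u<v$ carries a measurement
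\[
x_{uv}=z_uz_v\xi_{uv},\qquad\PP(\xi_{uv}=-1)=(1+\ee^{2b})^{-1},
\]
where the noise signs $\xi_{uv}$ are independent. The observation $x_u$ lists the $x_{uv}$ with $v>u$, padded with zeros to length $D$. Parameterize $q(z_n)$ by its mean $m_n\in[-1,1]$, and let $\Ent(m_n)$ be its entropy. Then
\begin{equation}\label{eq:sync}
\cL(m;\x)=\text{const}+\sum_n\Ent(m_n)+b\sum_{uv\in G}x_{uv}m_um_v.
\end{equation}

Every posterior marginal $p(z_n\mid\x)$ is uniform and needs no input at all. A good product approximation, however, has to commit to signs. For large $b$, the signs $\tau_n=z_n\,\mathrm{sgn}(m_n)$ must agree across almost all edges.

A site that reads few measurements cannot tell whether all the latent variables connected to it through those measurements have been flipped. So, for fixed $\phi$, each $\tau_n$ is an unbiased function of a few independent signs. Two such functions can agree often only if they depend on largely the same signs. Grouping the sites by the signs they depend on then cuts $G$ into small pieces, which is impossible when $G$ is not hyperfinite. Two further steps complete the proof. We neutralize the observations that many sites read, and we obtain a tail bound strong enough to hold for all $\phi$ at once.

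\subsection{Further dependence structures}

\textbf{Hidden Markov models.} Give weight $1/2$ to each emission $\{\theta,z_n\}$ and each transition $\{\theta,z_{n-1},z_n\}$. Take $H=\{\theta\}$, use blocks of $k$ consecutive times, and discard the transitions between blocks. Then $\lambda=0$, and the gap is at most $(\varepsilon+\beta/k)N$ with a number of bits independent of $N$.

\textbf{Dense hierarchical models.} Let the $z_n$ be independent a priori, with values in a finite subset of $[-1,1]$, and use categorical factors. Suppose
\[
\log p(x_n\mid\z)=h\Big(x_n,\ z_n,\ \frac1N\sum_ja_{nj}z_j\Big),\qquad|a_{nj}|\le1,
\]
with $h$ continuous on the cube. Replace $h$ by a polynomial within $\varepsilon$ of it, which changes any gap by at most $2\varepsilon N$. Expand the polynomial and group the terms by their set of sites. This gives the form \eqref{eq:elbo} with $J_e=N^{1-|e|}$, and with $r$ and $\beta$ independent of $N$. With singleton blocks and $H=R=\emptyset$, we have $A^R(T\cup\{u\})\le3N^{-|T|}$, so $\lambda=9/N$ is admissible. Hence the single input $x_n$ and a number of bits independent of $N$ give a gap of at most $3\varepsilon N$.

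\textbf{Gaussian processes.} Let $\z\sim\mathcal N(0,I+\Sigma)$, with likelihood $\prod_np(x_n\mid z_n)$ and Gaussian factors with bounded parameters. Put $S=\Sigma(I+\Sigma)^{-1}$. The interaction part of the ELBO is $\sum_{u<v}S_{uv}m_um_v$, where $m_u$ is the variational mean. Suppose $\sum_{u,v}|S_{uv}|=O(N)$; since $\|S\|_{\rm op}\le1$, this holds whenever $S$ has nonnegative entries. Singleton blocks give $\lambda N\le\|S\|_F^2\le\operatorname{tr}S$. So the input $x_n$ and $O(1+\operatorname{tr}S)$ bits suffice, and $\operatorname{tr}S$ is the usual effective dimension of the process.

\textbf{Nested, spatial and crossed designs.} Forests and planar graphs are hyperfinite whatever their degrees \citep{LT80}, and so are lattices of fixed dimension. Item 1 applies to them, even after adding $o(N)$ global sites and arbitrary weak couplings. Expanders of bounded degree are not hyperfinite. Item 2 therefore applies to sparse random designs, such as comparisons of items along a random $3$-regular graph.

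\begin{remark}\label{rem:share}
Suppose that the non-global sites have common $\ell_n,\mathcal U_n,\mathcal X_n$ and bounded loads, and that $|H|+\lambda N$ is bounded. Then, for $n\notin H$, Theorem~\ref{thm:upper} holds with one shared function,
\[
f_{\phi,n}(\x)=f_\phi(\mathrm{label}_n,\,x_{B(n)}).
\]
The labels are fixed before the data are seen, and the number of distinct labels does not grow with $N$. See the end of Appendix~\ref{app:upper}.
\end{remark}

\section{SIZE OF THE INFERENCE FUNCTION}\label{sec:size}

\subsection{Number of parameters}

The term $\lambda N$ in Theorem~\ref{thm:upper} has the right order at every scale from a constant to $N$. Allowing more inputs changes only the constant.

\begin{proposition}\label{prop:bits}
There is an absolute constant $\varepsilon_0>0$ with the following property. For every $k$ there are $\eta>0$ and $M_0$ such that, for every even $M\ge M_0$ and every multiple $N$ of $M$, some model with $r=2$, $d=3$ and $\beta=72$ satisfies both statements below.
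\begin{enumerate}
\item Its structure has a $(1,\lambda)$-decomposition with $H=R=\emptyset$ and $\lambda N=M/3$.
\item Every class with $k$ inputs and $\eta M$ bits has $\sup_\x\Delta\ge\varepsilon_0N$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:bits}. \end{proof}

\subsection{Receptive field}

Say that a class has \emph{radius} $\rho$ on a graph $G$ if each site reads only observations within distance $\rho$, as in a message-passing network of depth $\rho$. Consider the partitions of $V$ whose blocks have diameter at most $\rho$ in the metric of $G$. Let $\sep_\rho(G)$ be the least number of edges cut by such a partition, divided by $N$. This quantity determines the worst-case gap, up to a logarithm and a doubling of the radius.

\begin{proposition}\label{prop:radius}
Let $G$ have degrees at most $D$.
\begin{enumerate}
\item Consider a model whose interactions are the edges of $G$, with $J_e|\Psi_e|\le8$. For every $\varepsilon>0$, some class of radius $\rho$ with no trained bits has $\sup_\x\Delta\le(16\,\sep_\rho(G)+\varepsilon)N$.
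\item Suppose $h=\sep_{2\rho+2}(G)>0$. For $\Sync(G,8)$, every class of radius $\rho$ with $s$ bits has
\[
\sup_\x\frac{\Delta}{N}\ \ge\ \frac{h}{33\log(30D/h)}-(D+1)^{\rho+2}\sqrt{\frac{s+1}{N}}.
\]
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:radius}. The form of the logarithmic loss is that of \citet{PK26}. \end{proof}

\section{DISCUSSION}

Once a small error per latent variable is allowed, A-VI reaches far beyond simple hierarchical models. Long chains, spatial structure and dense weak dependence can all be amortized. Among the structures we consider, the only obstruction is a sparse network of strong couplings that cannot be cut into small pieces. The proof suggests a design rule: give each site its strongly coupled block as input, and spend the trained parameters on the global variables and the weak field.

The results have limits. They concern what an inference function can represent, and we do not claim that the class in Theorem~\ref{thm:upper} can be built or trained efficiently. The constant $C$ is large. We assume bounded data, parameters and interactions. Like the converse of \citet{MB24}, ours concerns the hardest model on a structure, and particular models on an expander may be easy.

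Several questions remain. Theorem~\ref{thm:upper} gives a sufficient condition for $O(1)$ bits, and we do not know a necessary and sufficient one. It would also be useful to treat Gaussian processes without the condition on $\sum|S_{uv}|$, and to learn when gradient descent finds the inference functions constructed here.

\begin{thebibliography}{99}\small
\bibitem[Agrawal and Domke(2021)]{AD21} A.~Agrawal and J.~Domke. Amortized variational inference for simple hierarchical models. \emph{NeurIPS}, 2021.
\bibitem[Arora et~al.(1999)]{AKK99} S.~Arora, D.~Karger and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.}, 1999.
\bibitem[Basak and Mukherjee(2017)]{BM17} A.~Basak and S.~Mukherjee. Universality of the mean-field for the Potts model. \emph{Probab. Theory Relat. Fields}, 2017.
\bibitem[Bayer et~al.(2021)]{B21} J.~Bayer, M.~Soelch, A.~Mirchev, B.~Kayalibay and P.~van der Smagt. Mind the gap when conditioning amortised inference in sequential latent-variable models. arXiv:2101.07046, 2021.
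\bibitem[Bollob\'as(1988)]{Bo88} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.}, 1988.
\bibitem[Burkholder(1984)]{Bu84} D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 1984.
\bibitem[Chatterjee and Dembo(2016)]{CD16} S.~Chatterjee and A.~Dembo. Nonlinear large deviations. \emph{Adv. Math.}, 2016.
\bibitem[Cremer et~al.(2018)]{CLD18} C.~Cremer, X.~Li and D.~Duvenaud. Inference suboptimality in variational autoencoders. \emph{ICML}, 2018.
\bibitem[El Alaoui and Montanari(2019)]{EM21} A.~El Alaoui and A.~Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313, 2019.
\bibitem[Fotakis et~al.(2015)]{FLP16} D.~Fotakis, M.~Lampis and V.~Th. Paschos. Sub-exponential approximation schemes for CSPs: from dense to almost sparse. arXiv:1507.04391, 2015.
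\bibitem[Goldreich et~al.(1998)]{GGR98} O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 1998.
\bibitem[Hatami et~al.(2014)]{HLS14} H.~Hatami, L.~Lov\'asz and B.~Szegedy. Limits of locally--globally convergent graph sequences. \emph{Geom. Funct. Anal.}, 2014.
\bibitem[Hutchcroft et~al.(2026)]{HRT26} T.~Hutchcroft, O.~Rospuskova and O.~Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571, 2026.
\bibitem[Jung and Shah(2007)]{JS07} K.~Jung and D.~Shah. Local algorithms for approximate inference in minor-excluded graphs. \emph{NeurIPS}, 2007.
\bibitem[Kingma and Welling(2014)]{KW14} D.~P. Kingma and M.~Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.
\bibitem[Kleinberg and Tardos(2002)]{KT02} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM}, 2002.
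\bibitem[Le and Weber(2026)]{LW26} T.~Le and M.~Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069, 2026.
\bibitem[Lipton and Tarjan(1980)]{LT80} R.~J. Lipton and R.~E. Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.}, 1980.
\bibitem[Margossian and Blei(2024)]{MB24} C.~C. Margossian and D.~M. Blei. Amortized variational inference: when and why? \emph{UAI}, 2024. arXiv:2307.11018.
\bibitem[McDiarmid(1989)]{Mc89} C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem[Peretz and Kraizberg(2026)]{PK26} R.~Peretz and D.~Kraizberg. Entropy bounds for local coordination and graph amenability. arXiv:2606.01963, 2026.
\bibitem[Romero et~al.(2021)]{RWZ21} M.~Romero, M.~Wrochna and S.~\v Zivn\'y. Treewidth-pliability and PTAS for Max-CSPs. \emph{SODA}, 2021.
\bibitem[Valiant(1992)]{V92} L.~G. Valiant. Why is Boolean complexity theory difficult? In \emph{Boolean Function Complexity}, 1992.
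\bibitem[Young(2026)]{Y26} R.~Young. Three costs of amortizing Gaussian process inference with neural processes. arXiv:2605.21798, 2026.
\end{thebibliography}

\appendix
\section{MISSING PROOFS}\label{app}

\subsection{Construction of the inference function}\label{app:upper}

We prove Theorem~\ref{thm:upper}. We may assume $\lambda\ge1/N$. The constants $\alpha,\gamma>0$ and the integer $\chi$ are chosen at the end.

\paragraph{Step 1: discretization.} Fix a finite set $\cY\subset[-1,1]^{2d}$, of size $g$, and a rounding map $y\mapsto[y]\in\cY$ with $\|y-[y]\|_\infty\le\alpha$. Let $\cY_n(x_n)=\{[(\nu,x_n)]:\nu\in\mathcal U_n\}$. For $a_n\in\cY_n(x_n)$, consider the $\nu\in\mathcal U_n$ with $[(\nu,x_n)]=a_n$. Fix one of them, $\nu_n(a_n,x_n)$, at which $\ell_n$ is within $\alpha$ of its supremum over this set, and call its value $\tilde\ell_n(a_n,x_n)$. For $a\in\prod_n\cY_n(x_n)$, put
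\[
\Lambda(a)=\sum_n\tilde\ell_n(a_n,x_n)+\sum_eJ_e\Psi_e(a_e).
\]
Rounding changes the interaction sum by at most $\alpha\beta N$. Hence, if $a$ is within $\zeta$ of maximizing $\Lambda$, then $(\nu_n(a_n,x_n))_n$ is within $\zeta+(2\beta+1)\alpha N$ of $\sup\cL$.

\paragraph{Step 2: coloring.} Give each block an independent uniform color in $\{1,\dots,\chi\}$. An interaction meets two distinct blocks of the same color with probability at most $r^2/(2\chi)$. Fix a coloring for which such interactions have total weight at most $r^2N/(2\chi)$. Let $E$ be the set of interactions that are neither of this kind nor in $R$. Define $\Lambda_E$ as $\Lambda$, with the second sum restricted to $E$. Then
\begin{equation}\label{eq:drop}
|\Lambda-\Lambda_E|\le\beta J(R)+\beta r^2N/(2\chi).
\end{equation}

\paragraph{Step 3: a short list of fields.} Let $S$ range over the nonempty subsets of blocks with $|S|\le r$. There are at most $Nk^{r-1}$ of these. For $S$ contained in the block $B$, put $E_S=\{e\in E:e\cap B=S\}$. The field of any $a\in\cY^V$ is the family of tables
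\[
F^a_S(w)=\sum_{e\in E_S}J_e\Psi_e(w,a_{e\setminus S}),\qquad w\in\cY^S.
\]
We measure fields in the norm $\|F\|=\sum_S\max_w|F_S(w)|$. Set
\[
C_1=\max\{2,\ 32\beta^2k^{r-1}g^r/\gamma^2\},\qquad p=\min\{1,C_1\lambda\}.
\]

\begin{lemma}\label{lem:cover}
For each $a_H\in\cY^H$ there is a list of at most $2g^{4pN}$ fields such that, for every $a\in\cY^V$ extending $a_H$, the field $F^a$ is within $2\gamma N$ of a member of the list.
\end{lemma}

\begin{proof}
If $p=1$, list all the fields. Otherwise, let $I$ contain each site of $V\setminus H$ independently with probability $p$. For $S\subset B$ and $e\in E_S$, put $e^\circ=e\setminus(B\cup H)$ and $W_e=p^{-|e^\circ|}\mathbf 1\{e^\circ\subset I\}$. The estimate
\[
\hat F^a_S(w)=\sum_{e\in E_S}J_e\Psi_e(w,a_{e\setminus S})\,W_e
\]
is unbiased, and it depends on $a$ only through $a_H$ and $a_I$. For $e,e'\in E_S$,
\[
0\le\mathrm{Cov}(W_e,W_{e'})=p^{-|e^\circ\cap e'^\circ|}-1\le\sum_{\emptyset\ne T\subset e^\circ\cap e'^\circ}p^{-|T|}.
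\]
Write $J(S,T)=\sum_{e\in E_S,\,e\supset T}J_e$. It follows that, for every $w$,
\[
\mathrm{Var}\,\hat F^a_S(w)\le v_S:=\beta^2\sum_{\emptyset\ne T\subset V\setminus(B\cup H)}p^{-|T|}J(S,T)^2.
\]
The sets $E_S$ with $S\subset B$ are disjoint. So $\sum_{S\ni u}J(S,T)\le A^R(T\cup\{u\})$ for each $u\in B$, and therefore
\[
\sum_{S\subset B}J(S,T)^2\le\sum_{u\in B}\sum_{S\ni u}J(S,T)^2\le\sum_{u\in B}A^R(T\cup\{u\})^2.
\]
By \eqref{eq:Q}, $\sum_Sv_S\le\beta^2N\sum_{t\ge1}(\lambda/p)^t\le2\beta^2N/C_1$. Bounding each maximum by the root of a sum of squares and applying Cauchy--Schwarz gives
\[
\E\|\hat F^a-F^a\|\le\sum_S\sqrt{g^rv_S}\le\sqrt{Nk^{r-1}g^r\cdot2\beta^2N/C_1}\le\gamma N/4.
\]
Say that $I$ \emph{serves} $a$ if $|I|\le4pN$ and $\|\hat F^a-F^a\|\le\gamma N$. By Markov's inequality, this has probability at least $1/2$.

Let $\mathcal P$ be a maximal set of extensions of $a_H$ whose fields are pairwise more than $2\gamma N$ apart. By averaging, some $I$ serves at least half of $\mathcal P$. Two served members cannot agree on $I$, since they would have the same estimate and their fields would be within $2\gamma N$. Thus $|\mathcal P|\le2g^{4pN}$. By maximality, the fields of $\mathcal P$ form the required list.
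\end{proof}

The lists do not depend on the data.

\paragraph{Step 4: one sweep.} Given $\x$, let $a^0$ maximize $\Lambda_E$. For $j=1,\dots,\chi$, take $F^j$ from the list for $a^0_H$ with $\|F^j-F^{a^{j-1}}\|\le2\gamma N$. Obtain $a^j$ from $a^{j-1}$ by replacing the values on each block $B$ of color $j$ by a maximizer of
\begin{equation}\label{eq:block}
\sum_{n\in B}\tilde\ell_n(w_n,x_n)+\sum_{S\subset B}F^j_S(w_S)\qquad\text{over }w\in\prod_{n\in B}\cY_n(x_n).
\end{equation}
Ties are broken by a fixed rule.

No interaction in $E$ meets two blocks of color $j$. So, as a function of the values on these blocks, $\Lambda_E$ is a constant plus the sum of the objectives \eqref{eq:block} with $F^{a^{j-1}}$ in place of $F^j$. Using $F^j$ changes this function by at most $2\gamma N$ at every point. Hence $\Lambda_E(a^j)\ge\Lambda_E(a^{j-1})-4\gamma N$, and $a^\chi$ is within $4\chi\gamma N$ of maximizing $\Lambda_E$.

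Now let $\phi=(a_H,F^1,\dots,F^\chi)$ range over all $a_H\in\cY^H$ and all choices of fields from the list for $a_H$. A site $n$ in a block of color $j$ reads $x_B$, solves \eqref{eq:block}, and outputs $\nu_n(w_n,x_n)$. A site $n\in H$ outputs $\nu_n(a_n,x_n)$ if $a_n\in\cY_n(x_n)$, and an arbitrary value otherwise. The number of bits is at most
\[
|H|\log_2g+\chi\,(1+4C_1\lambda N\log_2g).
\]
For each $\x$, some $\phi$ reproduces $a^\chi$. By Step 1 and \eqref{eq:drop},
\[
\Delta\le(2\beta+1)\alpha N+\beta r^2N/\chi+4\chi\gamma N+2\beta J(R).
\]
Choose $\alpha$ and $\chi$, and then $\gamma$, so that each of the first three terms is at most $\varepsilon N/3$. \qed

\paragraph{Proof of Remark~\ref{rem:share}.} Round the entries of all listed fields to multiples of $\gamma/k^{r-1}$. This increases the distance in Lemma~\ref{lem:cover} to at most $3\gamma N$, which only affects the choice of $\gamma$. The entries of $F_S$ are bounded by $\beta A_u$ for any $u\in S$, so they now take a bounded number of values. The number of values of $\phi$ is also bounded. Label site $n$ by the size of its block, its position in the block, and the map from $\phi$ to the tables used by the block. There are boundedly many such labels. When the local terms are common to all sites, the output at $n$ is determined by the label, $\phi$ and $x_{B(n)}$. \qed

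\subsection{Hyperfinite strong graphs are sufficient}\label{app:one}

We prove item 1 of Theorem~\ref{thm:main}. Fix $\varepsilon>0$, and let $\mu,\mu'$ be the limits in \eqref{eq:regular}. Choose $\delta,L>0$ with $\mu((0,\delta])<\varepsilon$ and $\mu'([L,\infty))<\varepsilon$. For fixed $0<\delta'<\delta$ and $L<L'<\infty$, the portmanteau theorem gives $\mu_N([\delta',\delta])\le\varepsilon$ and $\mu_N'([L,L'])\le\varepsilon$ for large $N$. By a diagonal argument, there are $\delta_N\to0$ and $L_N\to\infty$ such that, for large $N$,
\[
\mu_N([\delta_N,\delta])\le\varepsilon,\qquad\mu_N'([L,L_N])\le\varepsilon.
\]

Let $H=\{u:A_u>L_N\}$, so that $|H|\le rN/L_N=o(N)$. By hyperfiniteness, there are a constant $k$ and sets $Z$ with $|Z|\le\varepsilon N/L$ such that the components of $G_N(\delta)-Z$ have at most $k$ sites. As blocks, take the components of $G_N(\delta)-(Z\cup H)$ and the singletons of $Z\setminus H$. Let $R$ contain every interaction that meets $Z\setminus H$ or contains a pair with $A_{uv}\in[\delta_N,\delta]$. Then
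\[
J(R)\le L|Z|+N\mu_N'([L,L_N])+N\mu_N([\delta_N,\delta])\le3\varepsilon N.
\]

Let $u,v\notin H$ lie in different blocks. If either belongs to $Z$, then $A^R(\{u,v\})=0$. Otherwise $A_{uv}<\delta$, and so either $A_{uv}<\delta_N$ or again $A^R(\{u,v\})=0$. Thus every $A^R(T\cup\{u\})$ in \eqref{eq:Q} is at most $\delta_N$. Each interaction contains at most $r2^r$ pairs $(u,T)$, which gives $Q_t\le r2^r\delta_NN$.

For large $N$ we therefore have a $(k,\lambda_N)$-decomposition with $\lambda_N=(r2^r\delta_N)^{1/(r-1)}\to0$. Theorem~\ref{thm:upper} gives a class with $k$ inputs, $o(N)$ bits and gap at most $(1+6\beta)\varepsilon N$. \qed

\subsection{Three lemmas on synchronization}

We use McDiarmid's inequality \citep{Mc89} in the following form. If changing any one of at most $N$ independent variables changes $X$ by at most $a$, then $\PP(X\le\E X-t)\le\exp(-2t^2/(Na^2))$ for $t>0$.

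The first lemma converts disagreement of signs into lost ELBO.

\begin{lemma}\label{lem:gap}
Let $b_{uv}\ge0$ be symmetric weights such that, for each $u$, the sum $\sum_vb_{uv}$ is either $0$ or at least $8$. For $w\in[-1,1]^V$, put $\Gamma(w)=\sum_n\Ent(w_n)+\sum_{u<v}b_{uv}w_uw_v$. Then
\[
\max\Gamma-\Gamma(w)\ge\frac18\sum_{u<v}b_{uv}\mathbf 1\{w_uw_v\le0\}.
\]
\end{lemma}

\begin{proof}
Leave the isolated sites unchanged. At the others, put $w'_u=\max\{|w_u|,1/2\}$ and $a_u=w_u'-|w_u|$. Let $b_{uv}>0$. The difference $w'_uw'_v-w_uw_v$ is at least $a_uw_v'\ge a_u/2$, and likewise at least $a_v/2$. It is therefore at least $(a_u+a_v)/4$. It is also at least $\mathbf 1\{w_uw_v\le0\}/4$. Averaging the two bounds,
\[
w'_uw'_v-w_uw_v\ge\tfrac18\big(\mathbf 1\{w_uw_v\le0\}+a_u+a_v\big).
\]
After summing with weights $b_{uv}$, the terms in $a$ contribute at least $\sum_ua_u$. The function $\Ent$ is even and $|\Ent'|\le\operatorname{artanh}(1/2)<1$ on $[0,1/2]$, so the entropy falls by at most $\sum_ua_u$. Hence $\Gamma(w')-\Gamma(w)$ is at least the stated bound.
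\end{proof}

In $\Sync(G,b)$, let $m=f_\phi(\x)$ and $\tau_n=z_n\,\mathrm{sgn}(m_n)$, with $\mathrm{sgn}(0)=1$. Let $\Dis_\phi$ count the edges with $\tau_u\ne\tau_v$, and let $n_-$ count the edges with $\xi_{uv}=-1$. Substitute $w_n=z_nm_n$ in \eqref{eq:sync}. Up to its constant term, the ELBO is within $2bn_-$ of $\Gamma(w)$, with weight $b$ on each edge. Also, $\tau_u\ne\tau_v$ implies $w_uw_v\le0$. For $b\ge8$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:gapdis}
\Delta(\cF,\x)\ge\frac b8\min_\phi\Dis_\phi-4b\,n_-.
\end{equation}

The second lemma is the coupling argument of \citet{HRT26}, with the logarithmic bound of \citet{PK26}. We include a proof to obtain an explicit constant. Let $\omega(\pi)=\pi\log(\ee/\pi)$, with $\omega(0)=0$. This is a concave increasing bijection of $[0,1]$.

\begin{lemma}\label{lem:labels}
Let $(\zeta_j)$ be finitely many independent uniform signs. For each $n$, let $\tau_n$ be a $\pm1$-valued function of $(\zeta_j)_{j\in T_n}$ with mean zero. Then there are jointly distributed random indices $j_n\in T_n$ such that, for all $u$ and $v$,
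\[
\PP(j_u\ne j_v)\le11\,\omega\big(\PP(\tau_u\ne\tau_v)\big).
\]
\end{lemma}

\begin{proof}
Let $d_jf=\E[f\mid\zeta_{\le j}]-\E[f\mid\zeta_{<j}]$ and $P_n(j)=\E(d_j\tau_n)^2$. Since $\tau_n$ has variance one, $P_n$ is a probability distribution. By independence, it is supported on $T_n$.

Let $\pi=\PP(\tau_u\ne\tau_v)$. If $\pi=0$ then $P_u=P_v$, so suppose $\pi>0$. Each $d_j$ is an orthogonal projection, so $P_u(j)-P_v(j)=\E[(\tau_u+\tau_v)\,d_j(\tau_u-\tau_v)]$. Let $\epsilon_j\in\{\pm1\}$ be the sign of this number. Burkholder's inequality \citep{Bu84} states that $\|\sum_j\epsilon_jd_jf\|_\kappa\le\|f\|_\kappa/(\kappa-1)$ for $1<\kappa\le2$ and $\E f=0$. Hence
\[
\|P_u-P_v\|_1=\E\Big[(\tau_u+\tau_v)\sum_j\epsilon_jd_j(\tau_u-\tau_v)\Big]\le\frac{2\|\tau_u-\tau_v\|_\kappa}{\kappa-1}=\frac{4\pi^{1/\kappa}}{\kappa-1}.
\]
Take $\kappa=1+1/\log(\ee/\pi)$. Then $\pi^{1/\kappa}\le\ee\pi$, so $\|P_u-P_v\|_1\le4\ee\,\omega(\pi)\le11\,\omega(\pi)$.

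We couple the $P_n$ as in \citet{KT02}. Draw independent pairs $(j,U)$, with $j$ a uniform index and $U$ uniform on $[0,1]$. Let $j_n$ be the index of the first pair with $U<P_n(j)$. If $j_u\ne j_v$, then the first pair accepted by $u$ or $v$ is accepted by only one of them. This has probability $\|P_u-P_v\|_1/\sum_j\max\{P_u(j),P_v(j)\}\le\|P_u-P_v\|_1$.
\end{proof}

The third lemma handles arbitrary inputs and trained parameters. Let $\cut_K(G)$ be the least number of edges cut by a partition of $V$ into blocks of at most $K$ sites, divided by $N$.

\begin{lemma}\label{lem:dis}
Fix $D\ge1$ and $c\in(0,1]$, and put $c_1=D\,\omega^{-1}(c/(22D))$. For every $k$ there are $K$ and $\eta>0$ with the following property. Let $G$ have degrees at most $D$ and $\cut_K(G)\ge c$. Then, for every class with $k$ inputs and $\eta N$ bits, and every fixed value of the noise $\xi$,
\[
\PP_{\z}\Big(\min_\phi\Dis_\phi\le c_1N/2\Big)\le\ee^{-\eta N}.
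\]
\end{lemma}

\begin{proof}
Put $t=1+2D\,2^{Dk}$, $K=\lceil2Dt(D+1)^t/c\rceil$ and $\eta=c_1^2/(4K^2D^2)$. Fix $\phi$.

Each observation takes at most $2^D$ values. So, over all data sets, $f_{\phi,n}$ consults at most $2^{Dk}$ sites. Let $E_n$ be the set of edges whose measurements are stored at these sites. Let $T_n$ consist of $n$ and the endpoints of $E_n$. Then $|T_n|\le t$, and $\tau_n$ is a function of $\z_{T_n}$.

Let $C_n$ be the component of $n$ in the graph $(T_n,E_n)$. Every edge of $E_n$ has both endpoints or neither in $C_n$. Flipping $\z$ on $C_n$ therefore leaves $m_n$ unchanged and reverses $\tau_n$.

Call $j$ \emph{popular} if it lies in more than $K$ of the sets $T_n$. There are at most $tN/K$ popular sites. Call $n$ \emph{bad} if $C_n$ contains a popular site, and \emph{good} otherwise. Since $C_n$ is connected in $G$, a bad site is within distance $t$ of a popular one. Hence at most $D(D+1)^ttN/K\le cN/2$ edges touch a bad site.

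Condition on the values of $z_j$ at all popular sites. For good $n$, the flip on $C_n$ preserves this conditioning, so $\tau_n$ has conditional mean zero. Apply Lemma~\ref{lem:labels} to the good sites. It assigns to each of them a non-popular index $j_n\in T_n$. Group the good sites by their index, and make each bad site a singleton. Every block has at most $K$ sites, so this partition always cuts at least $cN$ edges. At least $cN/2$ of them join good sites. Taking expectations,
\[
\frac{cN}2\le11\sum_{uv\in G}\omega\big(\PP(\tau_u\ne\tau_v)\big)\le11DN\,\omega\Big(\frac{\E\,\Dis_\phi}{DN}\Big).
\]
The last step is Jensen's inequality, after padding the sum with zeros to $DN$ terms. Thus the conditional mean of $\Dis_\phi$ is at least $c_1N$.

Changing one non-popular $z_j$ changes at most $K$ of the $\tau_n$, and so changes $\Dis_\phi$ by at most $KD$. By McDiarmid's inequality,
\[
\PP(\Dis_\phi\le c_1N/2)\le\exp\big(-c_1^2N/(2K^2D^2)\big)=\ee^{-2\eta N}.
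\]
This holds for every value of the conditioned signs, and hence unconditionally. A union bound over the at most $2^{\eta N}$ values of $\phi$ completes the proof.
\end{proof}

\subsection{Hyperfinite strong graphs are necessary}\label{app:two}

We prove item 2 of Theorem~\ref{thm:main}. Since $(G_N(\delta))$ is not hyperfinite, there are $c\in(0,1/2)$ and a subsequence with the following property. For every $K$ and all large $N$ in the subsequence, deleting at most $2cN$ vertices always leaves a component with more than $K$ vertices.

We have $\sum_{u\ne v}A_{uv}\le r^2N$, so the degrees of $G_N(\delta)$ sum to at most $r^2N/\delta$. Put $D=\lceil r^2/(c\delta)\rceil$. At most $cN$ vertices have degree above $D$. Let $G$ be obtained by removing all edges at these vertices.

For each $K$ and large $N$, we have $\cut_K(G)\ge c$. Otherwise we could delete the vertices of high degree and one endpoint of each cut edge. This would remove at most $2cN$ vertices from $G_N(\delta)$ and leave components of at most $K$ vertices.

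The model $\Sync(G,b)$ is supported on $J_N$. Indeed, put
\[
\Psi_e=\sum_{uv\in G:\ u,v\in e}\frac b{A_{uv}}\,x_{uv}m_um_v.
\]
Then $\sum_eJ_e\Psi_e$ is the interaction term in \eqref{eq:sync}. Since $A_{uv}\ge\delta$ on $G$, we may take $\beta=2r^2b/\delta$ and $d=D$.

Let $c_1$ be as in Lemma~\ref{lem:dis}. Choose $b\ge\max\{8,32/c_1\}$ with $D\ee^{-2b}\le c_1/256$. This choice does not depend on $k$. The count $n_-$ is a sum of at most $DN$ independent indicators, with mean at most $c_1N/256$. By Hoeffding's inequality,
\[
\PP(n_->c_1N/128)\le\exp\big(-2c_1^2N/(256^2D)\big).
\]
Given $k$, take $K$ and $\eta$ from Lemma~\ref{lem:dis}, and decrease $\eta$ so that this probability is also at most $\ee^{-\eta N}$. With probability at least $1-2\ee^{-\eta N}$, inequality \eqref{eq:gapdis} gives
\[
\Delta\ge\frac b8\cdot\frac{c_1N}2-4b\cdot\frac{c_1N}{128}=\frac{bc_1N}{32}\ge N.
\]
This proves item 2. \qed

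\subsection{Inference functions that read only $x_n$}\label{app:standard}

We prove Corollary~\ref{cor:standard}. If the vertex covers exist, use them as the sets $Z$ in Appendix~\ref{app:one}. All blocks are then singletons.

Otherwise, for some $\delta,c>0$ and infinitely many $N$, the graph $G_N(\delta)$ has a matching $\mathcal M$ with at least $cN$ edges, because the endpoints of a maximal matching form a vertex cover. Orient each matched pair as $(u,v)$. We use a variant of the saw time series of \citet{MB24}. Let all the $x_n$ be independent uniform signs. Given $\x$, let the $z_n$ be independent signs, with $p(z_v\mid\x)\propto\exp(x_uz_v)$ for $(u,v)\in\mathcal M$ and the others uniform. Then
\[
\cL=\text{const}+\sum_n\Ent(m_n)+\sum_{(u,v)\in\mathcal M}x_um_v,
\]
and the model is supported on $J_N$ as in Appendix~\ref{app:two}. The maximum of $\cL$ is $\text{const}+N\log2+|\mathcal M|\log\cosh1$.

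For fixed $\phi$, the outputs $m_v=f_{\phi,v}(x_v)$ are jointly independent of the signs $x_u$. By Hoeffding's inequality, $\sum x_um_v$ exceeds $\sqrt{2|\mathcal M|(s+1)}$ with probability at most $\ee^{-(s+1)}$. So there is an $\x$ for which no $\phi$ exceeds this value. For that $\x$,
\[
\Delta\ge|\mathcal M|\log\cosh1-\sqrt{2|\mathcal M|(s+1)},
\]
which is of order $N$ when $s=o(N)$. \qed

\subsection{Optimality of the number of bits}\label{app:bits}

We prove Proposition~\ref{prop:bits}. There is an absolute constant $c\in(0,1]$ such that, for every large even $M$, some $3$-regular graph $G$ on $M$ vertices has at least $2c|S|$ edges leaving each set $S$ with $|S|\le M/2$ \citep{Bo88}. For $M\ge2K$, this gives $\cut_K(G)\ge c$. Take $c_1$, $K$ and $\eta$ from Lemma~\ref{lem:dis} with $D=3$.

Let $j=N/M$. The sites are pairs $(u,i)$, with $u$ a vertex of $G$ and $1\le i\le j$. The observation at $(u,i)$ lists one sign $x_{(u,i),v}$ for each neighbor $v>u$. Let $\x$ be uniform, and let
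\[
p(\z\mid\x)\propto\exp\Big(\frac8j\sum_{uv\in G,\,u<v}\ \sum_{i,i'}x_{(u,i),v}\,z_{u,i}\,z_{v,i'}\Big).
\]
Give weight $1/(3j)$ to each pair in this sum. The total weight is $N/2$, and we may take $\beta=72$. With singleton blocks, $Q_1=N\cdot3j/(3j)^2=M/3$. This proves item 1.

For $\sigma\in\{\pm1\}^M$, define $\x^\sigma$ by $x_{(u,i),v}=\sigma_u\sigma_v$. Let $\iota$ select one site $(u,\iota_u)$ for each $u$, independently and uniformly. Restricting a class $\cF$ to the selected sites gives a class for synchronization on $G$, in which a request for $x_{(u,i)}$ is answered with $x_u$. It has the same numbers of inputs and bits. Let $\Dis_{\phi,\iota}(\sigma)$ be its disagreement count when the latent signs are $\sigma$ and $\xi\equiv1$.

Apply Lemma~\ref{lem:gap} with weights $8/j$ and $w_{u,i}=\sigma_um_{u,i}$. Each pair $(u,i),(v,i')$ is selected with probability $j^{-2}$, so
\[
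\Delta(\cF,\x^\sigma)\ge j\min_\phi\E_\iota\Dis_{\phi,\iota}(\sigma)\ge j\,\E_\iota\min_\phi\Dis_{\phi,\iota}(\sigma).
\]
Average over uniform $\sigma$, and apply Lemma~\ref{lem:dis} for each $\iota$. For large $M$,
\[
\E_\sigma\Delta\ge j\,(1-\ee^{-\eta M})\,c_1M/2\ge c_1N/4.
\]
Take $\varepsilon_0=c_1/4$. \qed

\subsection{The receptive field}\label{app:radius}

We prove Proposition~\ref{prop:radius}. For item 1, take a partition attaining $\sep_\rho(G)$ and drop the interactions it cuts. This changes the ELBO by at most $8\,\sep_\rho(G)N$ at every point. The remaining objective is a sum over blocks. For each block $B$ and each $x_B$, fix a point within $\varepsilon$ of the supremum of its term. Every site of $B$ can read $x_B$ and output its coordinate of that point.

For item 2, set $\xi\equiv1$, let $\z$ be uniform, and fix $\phi$. Each $\tau_n$ depends only on the signs within distance $\rho+1$ of $n$. It has mean zero, since it is reversed when all of $\z$ is flipped. Apply Lemma~\ref{lem:labels}. Two sites with the same index are within distance $2\rho+2$. As in the proof of Lemma~\ref{lem:dis},
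\[
hN\le11DN\,\omega\big(\E\,\Dis_\phi/(DN)\big).
\]
Since $\log(3L)\le2L$ for $L\ge1$, we have $\omega^{-1}(a)\ge a/(3\log(\ee/a))$ for $a\in(0,1]$. Using $11\ee<30$, we obtain
\[
\E\,\Dis_\phi\ge\frac{hN}{33\log(30D/h)}.
\]
Changing one sign changes $\Dis_\phi$ by at most $(D+1)^{\rho+2}$. By McDiarmid's inequality, $\Dis_\phi$ falls below its mean by $(D+1)^{\rho+2}\sqrt{N(s+1)}$ with probability at most $\ee^{-2(s+1)}$. Since $2^s\ee^{-2(s+1)}<1$, there is a $\z$ for which this happens for no $\phi$. Inequality \eqref{eq:gapdis}, with $b=8$ and $n_-=0$, completes the proof. \qed

\end{document}
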